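# The Asymptotically Sharp r-RIP Constant for Weighted ℓ_r − ℓ_1 Minimization

Claude

*Autonomous unpublished manuscript*

Zhou and Yu proved that minimizing $\|z\|_r^r-\alpha\|z\|_1^r$ stably recovers $s$-sparse signals when the $r$-restricted isometry constants satisfy $\delta_{as}+b\delta_{(a+1)s}<b-1$, for a constant $b\le a^{1-r/2}$ that decreases with $\alpha$. For fixed $0<r<1$ and $0\le\alpha\le1$, we determine the best constant in this condition up to an additive $o(1)$ as $a,s\to\infty$. It equals $(as/(s-1))^{1-r/2}+1+o(1)$ if $\alpha>0$, and $a^{1-r/2}+1+o(1)$ if $\alpha=0$. We also give an explicit non-asymptotic condition, with error bounds, which contains the theorem of Zhou and Yu.

Keywords: compressive sensing, nonconvex sparse recovery, restricted $r$-isometry property, sharp threshold, random partition

## 1. INTRODUCTION

Compressive sensing seeks to reconstruct a sparse or nearly sparse vector $x\in\mathbb R^N$ from data $y=Ax+e$, where $A\in\mathbb R^{m\times N}$ has few rows and $\|e\|_2\le\eta$. For this task Zhou and Yu [1] introduced the weighted $\ell_r-\ell_1$ minimization

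$$\min_{z\in\mathbb R^N}F(z):=\|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|Az-y\|_2\le\eta.\tag{1}$$

Here and below $0<r\le1$, $0\le\alpha\le1$ and $(r,\alpha)\ne(1,1)$. Their main theorem uses the $r$-restricted isometry property ($r$-RIP) of Chartrand and Staneva [2]. It gives stable and robust recovery if

$$\delta_{as}+b_0\delta_{(a+1)s}<b_0-1,\tag{2}$$

where $b_0=\dfrac{(as)^{1-r/2}-\alpha(as)^{r/2}}{s^{1-r/2}+\alpha s^{r/2}}>1$.

For $\alpha=0$ this is the constant $a^{1-r/2}$ of Chartrand and Staneva [2] and Shen and Li [3], and for $\alpha>0$ it is smaller. In the convex case $r=1$, Cai and Zhang [4] showed in the matrix setting that, for integers $k\ge2$, a ratio below $\sqrt k$ between the upper and lower constants of the single order $ks$ suffices. Later work treats (1) under other hypotheses on $A$, such as the classical RIP and null space properties [5–7]. Tran and Webster [8] showed that the $\ell_1$ null space property suffices for a wide class of symmetric concave penalties. To our knowledge, the best constant in (2) has not been identified for $r<1$, even when $\alpha=0$.

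We prove that, for fixed $0<r<1$ and $\alpha$, the best constant is

$$\Big(\frac{as}{s_\alpha}\Big)^{1-r/2}+1+o(1)\quad(a,s\to\infty),\qquad s_\alpha=\begin{cases}s,&\alpha=0,\\ s-1,&\alpha>0.\end{cases}\tag{3}$$

Thus a positive weight relaxes the $r$-RIP requirement, whereas in (2) it tightens it. The term $+1$ has a different origin. The usual proofs cut the error into sparse blocks and apply the $r$-triangle inequality, which for $r<1$ is tight only for disjointly supported vectors. We show that the lower isometry bound forces the images of random blocks to overlap, and we compute the resulting gain.

Section 2 contains an explicit recovery condition and then its sharpening by the extra unit. Section 3 constructs matching counterexamples and proves (3). Section 4 compares the bounds numerically, and section 5 lists what remains open.

## 2. RECOVERY ANALYSIS

We write $[n]=\{1,\dots,n\}$, $z_S$ for the restriction of $z$ to $S$, and $\sigma_s(x)_r$ for the $\ell_r$ distance from $x$ to the $s$-sparse vectors.

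### 2.1. An Explicit r-RIP Condition

It is convenient to separate the two sides of the $r$-RIP.

**Definition 1.** *Let $L_k$ and $U_k$ be the minimum and the maximum of $\|Az\|_r^r$ over $k$-sparse $z$ with $\|z\|_2=1$. The $r$-restricted isometry constant of [2] is $\delta_k=\max\{U_k-1,\,1-L_k\}$.*

Put
$$c_r=\max_{t\ge0}(t^{r/2}-t)=(1-r/2)(r/2)^{r/(2-r)}<1.$$
For positive integers $s$, $M$ and $K>s$, put $\theta=1-\alpha(K-s+1)^{r-1}\in(0,1]$ and

$$\omega=\max\Big\{\frac{s^{1-r/2}-\alpha s^{r/2}}{\theta},\ (s-1)^{1-r/2}\Big\},\qquad b=\frac{M^{1-r/2}}{\omega}.\tag{4}$$

If $s=\alpha=1$, we read $b=\infty$ and $1/b=0$.

The first lemma collects elementary inequalities. Part (iii) follows from Lemma 1 of [1]. Part (iv) is due to Cai et al. [9] for $r=1$, and is a form of the shifting inequality of Foucart [10].

**Lemma 1.** *Let $n_z(t)=\#\{i:|z_i|^r>t\}$.*

*(i) $F$ is nondecreasing in each $|z_i|$, and $|F(z)-F(z')|\le\|z-z'\|_r^r$.*

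*(ii) $\|z\|_q^r\le\int_0^\infty n_z(t)^{r/q}\,dt$ for $r\le q<\infty$, with equality for $q=r$.*

*(iii) $F(z)\le(s^{1-r/2}-\alpha s^{r/2})\|z\|_2^r$ if $z$ is $s$-sparse.*

*(iv) $\|z\|_2^r\le M^{r/2-1}\|z\|_r^r+c_rM^{r/2}(\max_i|z_i|^r-\min_i|z_i|^r)$ for $z\in\mathbb R^M$.*

*Proof.* With $u=(|z_i|^r)_i$ we have $F(z)=\|u\|_1-\alpha\|u\|_{1/r}$. Raising one $u_i$ by $t$ raises this quantity by an amount in $[0,t]$. Together with $\big||z_i|^r-|z_i'|^r\big|\le|z_i-z_i'|^r$, this gives (i).

Part (ii) is Minkowski's inequality in $\ell_{q/r}$ for $u=\int_0^\infty 1_{\{u>t\}}dt$. Part (iii) follows from $\|z\|_r^r\le s^{1-r}\|z\|_1^r$ and $\|z\|_1\le\sqrt s\|z\|_2$.

For (iv), use (ii) with $q=2$. The quantity $(n_z/M)^{r/2}-n_z/M$ is at most $c_r$, and it vanishes unless $\min_iu_i\le t<\max_iu_i$. ∎

The next lemma replaces inequality (11) of [1]. As in Tran and Webster [8], we use the symmetry of the penalty to pass from the support of the signal to the largest entries of the error.

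**Lemma 2.** *Suppose $F(x+h)\le F(x)$, with coordinates ordered so that $|h_1|\ge|h_2|\ge\cdots$. Let $S=[s]$ and $u_j=|h_j|^r$, with $u_j=0$ for $j>N$. Then*

$$Q:=(K-s)u_{K+1}+\sum_{j>K}u_j\le\omega\|h_S\|_2^r+\frac2\theta\,\sigma_s(x)_r^r.\tag{5}$$

*Proof.* Let $x_I$, with $|I|=s$, be a best $s$-term approximation of $x$. List the numbers $(|x_i|-|h_i|)_+$, $i\in I$, as $z_1,\dots,z_s$ in increasing order of $i$, and put $Z=\sum_jz_j$. The $j$-th element of $I$ is at least $j$, and the $j$-th element of $I^c$ is at most $s+j$. Hence Lemma 1(i) gives

$$\begin{aligned}2\sigma_s(x)_r^r&\ge F(x_I+h)-F(x_I)\\&\ge F(z_1,\dots,z_s,h_{s+1},\dots,h_N)-F(z_1+|h_1|,\dots,z_s+|h_s|).\end{aligned}$$

On $[0,\infty)^2$, the function $\phi(c,z)=c^r+z^r-(c+z)^r$ is nondecreasing in $c$. It is concave in $z$ and vanishes at $z=0$, so it is subadditive in $z$. Therefore $\sum_{j\le s}\phi(|h_j|,z_j)\ge\phi(|h_s|,Z)$. This yields $2\sigma_s(x)_r^r\ge D-\psi(Z)$, where

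$$D=\sum_{j>s}u_j-\sum_{j<s}u_j,\qquad \psi(Z)=(Z+|h_s|)^r-Z^r+\alpha(Z+\|h_{S^c}\|_1)^r-\alpha(Z+\|h_S\|_1)^r.$$

We claim that $\psi(Z)\le\max\{\psi(0),0\}$. For $Z>0$ write

$$\psi(Z)=r\int_0^\infty f(t)\,t^{r-1}\nu(t)\,dt,\qquad \nu=1_{[0,|h_s|]}+\alpha1_{[0,\|h_{S^c}\|_1]}-\alpha1_{[0,\|h_S\|_1]}.$$

Here $f(t)=(t/(Z+t))^{1-r}\in[0,1]$ is nondecreasing, and replacing $f$ by $1$ gives $\psi(0)$. If $\|h_{S^c}\|_1\ge\|h_S\|_1$, then $\nu\ge0$ and $\psi(Z)\le\psi(0)$. Otherwise $\nu\ge0$ to the left of $|h_s|$ and $\nu\le0$ to its right, so $\psi(Z)\le f(|h_s|)\psi(0)$. This proves the claim.

Since $D-\psi(0)=F(h_{S^c})-F(h_S)$, we obtain

$$\min\{D,\ F(h_{S^c})-F(h_S)\}\le2\sigma_s(x)_r^r.$$

If the minimum is $D$, then (5) follows from $Q\le\sum_{j>s}u_j$ and $\sum_{j<s}u_j\le(s-1)^{1-r/2}\|h_S\|_2^r$. Otherwise let $n=n_{h_{S^c}}$. We have $n(t)\ge K-s+1$ for $t<u_{K+1}$, so Lemma 1(ii) gives

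$$F(h_{S^c})\ge\int_0^\infty(n-\alpha n^r)\,dt\ge\theta\int_0^{u_{K+1}}n\,dt=\theta Q.$$

Now (5) follows from Lemma 1(iii). ∎

**Theorem 1.** *Let $K\ge s+c_rM$, $0<L\le L_K$ and $U\ge U_M$. If $U<bL$, then every feasible point $\hat x$ of (1) with $F(\hat x)\le F(x)$, and in particular every solution, satisfies*

$$\|\hat x-x\|_2\le\frac{2^{1/r}(1+b^{-1/r})}{(L-U/b)^{1/r}}\,m^{1/r-1/2}\eta+\frac{2^{2/r-1}(U^{1/r}+L^{1/r})}{(L-U/b)^{1/r}}\cdot\frac{\sigma_s(x)_r}{(\theta M^{1-r/2})^{1/r}}.\tag{6}$$

*Proof.* Let $h=\hat x-x$, ordered as in Lemma 2. Let $S_0=[K]$, and cut the later indices into consecutive blocks $S_1,S_2,\dots$ of length $M$. Put $P=M^{r/2-1}Q$. Apply Lemma 1(iv) to each block. The oscillations of $u_j$ on the blocks add up to at most $u_{K+1}$, and $c_rM\le K-s$, so $\sum_{k\ge1}\|h_{S_k}\|_2^r\le P$. Consequently $\|h_{S_0^c}\|_2^r\le P$ and

$$\|Ah_{S_0^c}\|_r^r\le UP.\tag{7}$$

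Put $X=\|h_{S_0}\|_2^r$, $E=m^{1-r/2}(2\eta)^r$ and $\Sigma=2\sigma_s(x)_r^r/(\theta M^{1-r/2})$. Feasibility and Hölder's inequality give $\|Ah\|_r^r\le E$. By (7) and (5),

$$LX\le E+UP,\qquad P\le X/b+\Sigma.$$

Solving these inequalities, we find

$$X\le\frac{E+U\Sigma}{L-U/b},\qquad P\le\frac{E/b+L\Sigma}{L-U/b}.$$

Finally, use $\|h\|_2\le X^{1/r}+P^{1/r}$ and $(t+t')^{1/r}\le2^{1/r-1}(t^{1/r}+t'^{1/r})$. ∎

**Corollary 1.** *If $K\ge s+c_rM$, $L_K>0$ and $U_M<bL_K$, then every $s$-sparse $x$ is the unique solution of (1) with $y=Ax$ and $\eta=0$.*

**Remarks.** If $K\ge2s$, then $b\ge(M/s)^{1-r/2}$, with strict inequality when $\alpha>0$ and $r<1$. Take $M=as$, $K=(a+1)s$, $U=1+\delta_M$ and $L=1-\delta_K$. Then (2) reads $U<b_0L$, and $b_0\le a^{1-r/2}\le b$. The error bound of [1] is (6) with $b_0$ in place of $b$ and $1-\alpha M^{r-1}\le\theta$ in place of $\theta$. Hence Theorem 1 contains Theorem 1 of [1], with error constants that are no larger. It also allows a single order $K=M$ as soon as $M\ge s/(1-c_r)$. For $r=1$ this gives the constant $\sqrt{M/s}$ of [4].

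### 2.2. The Extra Unit

From now on $0<r<1$, and $C$ denotes constants depending only on $r$. Cutting a vector $v$ with $BM$ nonzero entries into $B$ blocks gives $\|Av\|_r^r\le U_MB^{1-r/2}\|v\|_2^r$. The key lemma improves this estimate when the entries have comparable sizes.

We use the Berry–Esseen inequality in the following form [11]. Consider a sum of independent variables with total variance $\rho^2>0$. Its distribution function differs from that of the normal law with the same mean and variance by at most $\rho^{-3}$ times the sum of the third absolute central moments.

**Lemma 3.** *Let $0<L\le L_M$ and $U\ge U_M$, and let $B$ be an integer with $2\le B\le M/2$. Suppose that $v$ has exactly $BM$ nonzero entries, all satisfying $\mu\le|v_j|^r\le2\mu$. Then*

$$\|Av\|_r^r\le UB^{1-r/2}\|v\|_2^r-(1-\varepsilon_0)LBM^{r/2}\mu,\tag{8}$$

*where $\varepsilon_0=C\big(B^{-(1-r)/2}+B^6M^{r/2-1}U/L\big)$.*

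*Proof.* By the estimate above we may assume $\varepsilon_0<1$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard normal variables, and put $\gamma=\mathbb E|\zeta|^r$.

*Step 1: a random partition.* Label the support of $v$ by pairs $(g,l)\in[M]\times\mathbb Z_B$. Let $\xi_1,\dots,\xi_M$ be independent and uniform on $\mathbb Z_B$. Let $v^{(l)}$ be the restriction of $v$ to $\{(g,\xi_g+l):g\in[M]\}$. These $B$ vectors are $M$-sparse and identically distributed, have disjoint supports, and sum to $v$. Hence

$$\|Av\|_r^r\le UB^{1-r/2}\|v\|_2^r-\sum_{i=1}^m\mathbb E\Delta_i,\qquad\Delta_i=\sum_l|(Av^{(l)})_i|^r-|(Av)_i|^r\ge0.\tag{9}$$

Let $n(t)=\#\{l:|(Av^{(l)})_i|^r>t\}$. Lemma 1(ii) gives $\Delta_i\ge\int(n-n^r)\,dt\ge\int(n-B^r)_+\,dt$. By Jensen's inequality,

$$\mathbb E\Delta_i\ge B\int_0^\infty\Big(\mathbb P\big(|(Av^{(0)})_i|^r>t\big)-B^{r-1}\Big)_+dt.\tag{10}$$

*Step 2: the gain in one row.* Fix $i$. Then $(Av^{(0)})_i=\sum_gY_g$, where the variables $Y_g=A_{i,(g,\xi_g)}v_{(g,\xi_g)}$ are independent. Let $\tau_g^2$ be the variance of $Y_g$. Since $\xi_g$ takes $B$ equally likely values, $|Y_g-\mathbb EY_g|\le\sqrt B\,\tau_g$.

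For this row, number the indices $g$ so that $\tau_1\ge\tau_2\ge\cdots$, and put $T_g=\sum_{j\ge g}\tau_j^2$. Let $q$ be the first index with $\tau_q^2\le B^{-3}T_q$, or $q=M+1$ if there is none. Define

$$\rho_i^2=T_q,\qquad\Lambda_i=\sum_{g<q}\tau_g^r.$$

If $q>1$, then $T_1<B^3\tau_1^2$, and $T_{g+1}\le(1-B^{-3})T_g$ for $g<q$. Summing a geometric series gives

$$\Lambda_i\le\sum_{g<q}T_g^{r/2}\le\frac2rB^{3+3r/2}\max_j|A_{ij}v_j|^r.\tag{11}$$

Suppose $\rho_i>0$. The third absolute central moments of the $Y_g$ with $g\ge q$ sum to at most $\sqrt B\,\tau_q\rho_i^2\le\rho_i^3/B$. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Conditioning on the $Y_g$ with $g<q$ and applying the Berry–Esseen inequality, we therefore get

$$\mathbb P\big(|(Av^{(0)})_i|^r>t\big)\ge\mathbb P(\rho_i^r|\zeta|^r>t)-2/B.$$

Insert this into (10), and use $2/B\le2B^{r-1}$ and $(c-c')_+\ge c-\sqrt{cc'}$ for $c,c'\ge0$. We obtain

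$$\mathbb E\Delta_i\ge B\rho_i^r\int_0^\infty\big(\mathbb P(|\zeta|^r>t)-3B^{r-1}\big)_+dt\ge\big(1-CB^{-(1-r)/2}\big)B\gamma\rho_i^r.\tag{12}$$

This also holds when $\rho_i=0$.

*Step 3: summing over the rows.* Let $J$ be a uniformly random $B$-element subset of $[M]$, and let $\xi_g'$ be copies of the $\xi_g$, with all random objects independent. Writing $e_j$ for the standard basis vectors, consider

$$z=\sum_{g\in J}\zeta_g\big(v_{(g,\xi_g)}e_{(g,\xi_g)}-v_{(g,\xi_g')}e_{(g,\xi_g')}\big).$$

This vector is $2B$-sparse. It satisfies $\|z\|_2^r\ge(2BW)^{r/2}\mu$, where $W=B^{-1}\sum_{g\in J}\zeta_g^21_{\{\xi_g\ne\xi_g'\}}$. The variable $W$ has mean $1-1/B$ and variance at most $3/B$, and $W^{r/2}\ge1-|W-1|$. Thus

$$\mathbb E\|Az\|_r^r\ge(1-3B^{-1/2})L(2B)^{r/2}\mu.$$

On the other hand, $(Az)_i=\sum_{g\in J}\zeta_g(Y_g-Y_g')$, where $Y_g'$ is defined from $\xi_g'$. Subadditivity and concavity of $t^{r/2}$ give

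$$\mathbb E|(Az)_i|^r=\gamma\,\mathbb E\Big(\sum_{g\in J}(Y_g-Y_g')^2\Big)^{r/2}\le\gamma\Big(\frac{2B}M\Big)^{r/2}\rho_i^r+\gamma\,2^{r/2}\frac BM\Lambda_i.$$

Comparing the two estimates yields

$$\gamma\sum_i\rho_i^r\ge(1-3B^{-1/2})LM^{r/2}\mu-(B/M)^{1-r/2}\,\gamma\sum_i\Lambda_i.\tag{13}$$

To bound the last sum, fix one realization of the partition and attach normal multipliers to the entries:

$$\gamma\sum_i\max_j|A_{ij}v_j|^r\le\sum_l\mathbb E\big\|A\big(\zeta_jv_j^{(l)}\big)_j\big\|_r^r\le U\sum_l\|v^{(l)}\|_2^r\le2UBM^{r/2}\mu.$$

By (11), the term subtracted in (13) is at most $CB^6M^{r/2-1}U\cdot M^{r/2}\mu$. Combining (9), (12) and (13) proves (8). ∎

We can now state the main recovery theorem.

**Theorem 2.** *For each $0<r<1$ there is a constant $C_r$ with the following property. Let $0\le\alpha\le1$, $K\ge M$ and $w=\min\{s,M/s\}$, and assume that*
$$\varepsilon:=C_rw^{-(1-r)/26}<1.$$
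*If*

$$U_M<(b+1-\varepsilon)L_K,\tag{14}$$

*then every feasible $\hat x$ with $F(\hat x)\le F(x)$ satisfies (6) with $L=L_K$ and with $U$ replaced by*
$$\widetilde U=\max\{U_M,bL\}-(1-\varepsilon)L<bL.$$
*In particular, every $s$-sparse signal is the unique solution of (1) in the noiseless case.*

*Proof.* By taking $C_r$ large, we may assume that $w$ exceeds any given constant depending on $r$. In particular,

$$s\ge2,\qquad K-s\ge\tfrac{1+c_r}2M\ge s.$$

Put $U=\max\{U_M,bL\}$. Since $(M/s)^{1-r/2}\le b\le2(M/s)^{1-r/2}$ and $b\le U/L\le b+1$, we have

$$U/L\ge w^{1/2},\qquad M^{r/2-1}U/L\le3w^{-1/2}.\tag{15}$$

Take $B=\lfloor w^{1/13}\rfloor$. As $L=L_K\le L_M$, Lemma 3 applies, and $\varepsilon_0\le\varepsilon$ if $C_r$ is large enough.

Keep the notation $h,u_j,S_0,P$ from the proof of Theorem 1. That proof uses the upper isometry bound only through (7). It therefore suffices to prove (7) with $\widetilde U$ in place of $U$.

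Put $p=2/r$ and $\beta=c_r/(p2^pB)<1$. Cut the indices after $K$ into consecutive runs of length $BM$. For a run $V$, let $\mu$ be the minimum, $\mu+\Omega$ the maximum and $\bar u$ the mean of $(u_j)_{j\in V}$. We claim that

$$\|Ah_V\|_r^r\le\widetilde UBM^{r/2}\bar u+(c_rU+2BL/\beta)M^{r/2}\Omega.\tag{16}$$

Suppose first that $\Omega\ge\beta\mu$. Lemma 1(iv), applied to the $B$ consecutive blocks of $V$, gives
$$\|Ah_V\|_r^r\le UBM^{r/2}\bar u+c_rUM^{r/2}\Omega.$$
Since $U-\widetilde U\le L$ and $\bar u\le2\Omega/\beta$, (16) follows.

Suppose next that $\Omega<\beta\mu$. Average the inequality $(1+t)^p\le1+pt+p^22^pt^2$, valid for $|t|\le1$, over the values $t=u_j/\bar u-1$. This gives

$$\Big(\frac1{BM}\sum_{j\in V}u_j^p\Big)^{1/p}\le\bar u+p2^p\frac{\Omega^2}{\bar u}\le\bar u+\frac{c_r\Omega}B.$$

Hence $B^{1-r/2}\|h_V\|_2^r\le BM^{r/2}\bar u+c_rM^{r/2}\Omega$. Lemma 3 for $v=h_V$, together with $\mu\ge\bar u-\Omega$, now gives (16).

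Sum (16) over the runs. The oscillations $\Omega$ add up to at most $u_{K+1}$, so

$$\|Ah_{S_0^c}\|_r^r\le\widetilde UM^{r/2-1}\sum_{j>K}u_j+(c_rU+2BL/\beta)M^{r/2}u_{K+1}.$$

By (15), $L+2BL/\beta\le CB^2L\le Cw^{2/13-1/2}U$. For large $w$ it follows that

$$c_rU+2BL/\beta\le\frac{1+c_r}2(U-L)\le\frac{K-s}M\,\widetilde U.$$

Thus $\|Ah_{S_0^c}\|_r^r\le\widetilde UP$, as required. ∎

## 3. OPTIMALITY

Let $0<r<1$ and $(s,\alpha)\ne(1,1)$. Replacing $\theta$ by $1$ in (4), define

$$\bar\omega=\max\{s^{1-r/2}-\alpha s^{r/2},\ (s-1)^{1-r/2}\}>0,\qquad\bar b=M^{1-r/2}/\bar\omega.$$

Then $\theta\bar b\le b\le\bar b$.

We need one fact about Gaussian matrices. For fixed $r$, $k$ and $\delta>0$, there are matrices with $N$ columns, $O(\log N)$ rows and $\delta_k\le\delta$. This follows from Lemma 3.3 of [2] (Lemma 2.2 of [3]) and a union bound over supports.

**Theorem 3.** *Let $0<r<1$ and $(s,\alpha)\ne(1,1)$. For all positive integers $K,M$ and every $\epsilon>0$, there is $A\in\mathbb R^{m\times N}$ with $m\le\epsilon N$ and*

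$$U_M<(\bar b+1+\epsilon)L_K,$$

*such that some $s$-sparse $x$ is not the unique solution of (1) with $y=Ax$ and $\eta=0$.*

*Proof.* If the first term attains the maximum in $\bar\omega$, put $d=s$ and $\kappa=1-\alpha s^{r-1}$. Otherwise put $d=s-1$ and $\kappa=1$. In both cases $d\ge1$, $0<\kappa\le1$ and $\bar\omega=\kappa d^{1-r/2}$.

Let $k=\max\{K,M\}$, let $n$ be a large integer, and put $\tau=(\kappa/n)^{1/r}$. In $[N]$ choose disjoint sets $H=[d]$ and $T$, the latter labelled by $[d]\times[n]$. Let $h$ equal $1$ on $H$, $\tau$ on $T$ and $0$ elsewhere. Write $\bar z=d^{-1}\sum_{i\in H}z_i$. Choose $G$ with $O(\log N)$ rows and $\delta_{k+d+dn}(G)\le1/n$, and define

$$Az=\begin{pmatrix}A_1z\\ \bar\omega^{1/r}G(z-\bar zh)\end{pmatrix},\qquad(A_1z)_{(i,j)}=z_{(i,j)}-\tau z_i\quad\text{for }(i,j)\in T.$$

Then $Ah=0$. For each $n$ we take $N$ so large that $m\le\epsilon N$.

*The isometry constants.* Let $z$ be $k$-sparse with $\|z\|_2=1$. At most $k$ rows of $A_1$ have $z_{(i,j)}\ne0$, so

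$$\big|\|A_1z\|_r^r-\kappa\|z_H\|_r^r-\|z_T\|_r^r\big|\le2k\tau^r.$$

Moreover, $\|z-\bar zh_H\|_2^2=1-d\bar z^2$ and $\|h_T\|_2^2=d\kappa\tau^{2-r}\to0$. Hence, uniformly in $z$ as $n\to\infty$,

$$\|Az\|_r^r=\Phi(z)+o(1),\qquad\Phi(z)=\kappa\|z_H\|_r^r+\|z_T\|_r^r+\bar\omega(1-d\bar z^2)^{r/2}.$$

If $z$ is $M$-sparse, then $\Phi(z)\le M^{1-r/2}+\bar\omega$.

For the lower bound, Hölder's inequality gives $\|z_H\|_1^{2-r}\le\|z_H\|_r^r\|z_H\|_2^{2-2r}\le\|z_H\|_r^r$. Also $\|z_H\|_1^r\le d^{r/2}$. Therefore

$$\bar\omega d\bar z^2\le\kappa d^{-r/2}\|z_H\|_1^2\le\kappa\|z_H\|_r^r.$$

Since $(1-d\bar z^2)^{r/2}\ge1-d\bar z^2$, we get $\Phi(z)\ge\bar\omega$. Thus $U_M/L_K\le\bar b+1+o(1)$.

*Failure of recovery.* If $d=s$, take $x=-h_H$. Then
$$F(x+h)\le\|h_T\|_r^r=s-\alpha s^r=F(x).$$
If $d=s-1$, pick $j\in T$ and take $x=-h_H-(Z+\tau)e_j$ with $Z>0$. Then

$$F(x+h)-F(x)=-\tau^r+Z^r-(Z+\tau)^r-\alpha(Z+(dn-1)\tau)^r+\alpha(Z+\tau+d)^r.$$

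Because $r<1$, this tends to $-\tau^r<0$ as $Z\to\infty$. In both cases $x+h\ne x$ is feasible, which finishes the proof. ∎

Let $\Gamma(s,K,M)$ be the supremum of the numbers $t$ such that, for every matrix, $U_M<tL_K$ implies unique noiseless recovery of all $s$-sparse signals by (1).

**Corollary 2.** *Fix $0<r<1$ and $0\le\alpha\le1$, and let $K\ge M$.*

*(i) For fixed $s$ with $(s,\alpha)\ne(1,1)$, we have $\Gamma(s,K,M)/\bar b\to1$ as $M\to\infty$.*

*(ii) If $w=\min\{s,M/s\}$ exceeds a constant depending on $r$ and $\alpha$, then*

$$0\le(M/s_\alpha)^{1-r/2}+1-\Gamma(s,K,M)\le C_rw^{-(1-r)/26}.$$

*(iii) The supremum of the constants that can replace $b_0$ in (2), while still guaranteeing exact recovery of all $s$-sparse signals, is given by (3).*

*Proof.* For large $M$, Corollary 1 and Theorem 3 give $\theta\bar b\le\Gamma\le\bar b+1$. Since $\theta\to1$ and $\bar b\to\infty$, (i) follows.

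For (ii), by Theorems 2 and 3 it is enough to show that $\omega=\bar\omega=s_\alpha^{1-r/2}$. This is clear if $\alpha=0$. If $\alpha>0$ and $w$ is large, then $K-s\ge2s$ and $\alpha s^r(1-2^{r-1})\ge1$. Hence

$$(s-1)\theta\ge s-1-\alpha2^{r-1}s^r\ge s-\alpha s^r.$$

So the first term of the maximum in (4) is at most $s^{-r/2}(s-1)\le(s-1)^{1-r/2}$, as needed.

For (iii), condition (2) with a constant $t>0$ implies $U_{as}<tL_{(a+1)s}$, so (ii) gives the lower bound. For the upper bound, apply Theorem 3 with both orders equal to $k=(a+1)s$, and rescale $A$ so that $U_k+L_k=2$. Then

$$\frac{1+\delta_{as}}{1-\delta_k}\le\frac{U_k}{L_k}<\Big(\frac{k}{s_\alpha}\Big)^{1-r/2}+1+\epsilon=\Big(\frac{as}{s_\alpha}\Big)^{1-r/2}+1+\epsilon+O(a^{-r/2}).\qquad∎$$

**Remarks.** Fix $s$, $r<1$ and $\alpha>0$. For large $K=M$ we have $b>(M/s)^{1-r/2}+1$. Theorem 3, applied with weight zero, then supplies matrices on which $\ell_r$-minimization fails although Theorem 1 guarantees stable recovery by (1).

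The extra unit is not present at every sparsity level. For $s=1$ and $\alpha=0$, the $n\times(n+1)$ matrix $A_1$ alone has $U_M/L_K\le M^{1-r/2}+o(1)$, and recovery fails for it. Hence in this case $\Gamma(1,K,M)=M^{1-r/2}$ exactly whenever $K\ge1+c_rM$.

## 4. NUMERICAL COMPARISON

A bound $U_k/L_k<t$ corresponds, after rescaling $A$, to $\delta_k<(t-1)/(t+1)$. The table evaluates the explicit bounds in this form for $r=1/2$ and $s=4$, rounded to three digits. For the earlier results we take $k=(a+1)s$, and for ours $K=M=k$.

| $k$ | Sufficient by [1], $\alpha=1$ | Sufficient by [2], $\alpha=0$ | Sufficient by Theorem 1, $\alpha=1$ | Upper limit from Theorem 3, $\alpha=1$ |
|---|---|---|---|---|
| 8 | none | none | 0.301 | 0.511 |
| 20 | 0.172 | 0.478 | 0.612 | 0.675 |
| 80 | 0.686 | 0.802 | 0.843 | 0.854 |

Theorem 2 is not used in the table, since it requires large $s$ and $k/s$.

## 5. CONCLUSION

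For fixed $0<r<1$ and $0\le\alpha\le1$, we determined the $r$-RIP threshold of weighted $\ell_r-\ell_1$ minimization up to an additive error that vanishes as $s$ and $M/s$ grow. For fixed $s$ with $(s,\alpha)\ne(1,1)$, we determined its leading term as $M\to\infty$.

The exact threshold at finite $s$ and $M$ remains open in general, and we have not tried to optimize the exponent $(1-r)/26$. The overlap argument needs $r<1$, so at $r=1$ we claim only Theorem 1 and Corollary 1.
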